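# The cost of the tightness parameter: worst-case examples for the Malick–Roupin semidefinite bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** Malick and Roupin bound 0-1 quadratic problems by a smooth concave function whose tightness is set by a parameter $\alpha$, and maximize it by a limited memory quasi-Newton method. We study how many eigendecompositions are needed to halve the initial error of this maximization, on unconstrained problems and in exact arithmetic.

For every memory size, we construct normalized problems of fixed dimension on which limited memory BFGS needs $\Omega(1/\alpha)$ iterations, the order that gradient ascent guarantees. The method starts from zero multipliers with a first steplength equal to a large constant times $\alpha$. It uses scalar scaling and accepts unit steps under the weak Wolfe conditions with the usual constants. The proof shows that these dual functions reproduce, up to scaling and isometry, any strictly convex first-order data on affinely independent points.

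We also show that $\alpha^{-1/2}$ is the optimal dimension-free order among symmetric methods, a class that contains all gradient-span methods with any schedule for $\alpha$.

**Keywords** 0-1 quadratic programming, semidefinite programming, Lagrangian duality, quasi-Newton, worst-case complexity, convex interpolation

## 1 Introduction, motivations

### 1.1 The cost of a tight bound

Malick and Roupin [MR13] obtain a family of bounds $\Theta(\mu,\alpha)$ for 0-1 quadratic problems by dualizing the spherical constraint of [Mal07]. One eigendecomposition gives the value of $\Theta$ and its gradient in the multipliers $\mu$. The maximum over $\mu$ tends to the semidefinite programming (SDP) bound as $\alpha\to0$. This maximum is computed by a limited memory quasi-Newton method [GL89], and the same approach underlies the solver BiqCrunch [KMR17].

The experiments of [MR13] show that the maximization slows down as $\alpha$ decreases, but no rate is proved. Without constraints, the maximization is the dual of a nearest correlation matrix problem [Mal04], for which a Newton method converges quadratically near the solution [QS06]. We know of no earlier lower bound, in terms of $\alpha$, on the number of evaluations of $\Theta$.

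The closest lower bounds concern other functions. Asl and Overton [AO18] prove that scaled BFGS with memory one can stall on a nonsmooth convex function. Their evidence for larger memories and for smoothed problems is experimental [AO20]. Das Gupta et al. [DFST23] give examples on which nonlinear conjugate gradient methods do no better than steepest descent. Kuruzov, Dorofeev and Gasnikov [KDG26] force subspace optimization methods with short memory to take gradient steps, using a cycle of orthogonal gradients. Ding et al. [DJYZ26] give a lower bound for full BFGS on quadratics of growing dimension.

These examples do not settle the question for $\Theta$, which is a special function: the squared distance to the semidefinite cone along diagonal perturbations, plus a linear term. A quasi-Newton method might have been able to benefit from this structure.

### 1.2 Two lower bounds and an interpolation theorem

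We consider unconstrained problems, normalized as in Section 2.1, and count the eigendecompositions needed to halve the error at $\mu=0$. The results are the following.

- **Interpolation** (Theorem 2). Up to scaling and isometry, $-\Theta$ can match any strictly convex list of values and gradients at affinely independent points.
- **Limited memory BFGS can need $\Omega(1/\alpha)$ iterations** (Theorem 3). This holds for every memory size, in a dimension independent of $\alpha$. The method uses scalar scaling, a first steplength equal to a large constant times $\alpha$, and the weak Wolfe test (5). The test accepts every unit step, and every step turns out to be a gradient step.
- **The best order for symmetric methods is $\alpha^{-1/2}$** (Theorems 1 and 4). These methods give equal values to multipliers that the spectral data have not yet distinguished. They need at least $\frac1{10}\alpha^{-1/2}-\frac32$ eigendecompositions on problems whose size grows like $\alpha^{-1/2}$, and $6\alpha^{-1/2}$ always suffice. The obstruction persists if the sphere is replaced by another function of the eigenvalues.

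Several ideas are borrowed. Prescribing a periodic quasi-Newton trajectory and then fitting a function to it is the approach of [Dai02] and [Mas13]. Theorem 2 is a structured relative of smooth convex interpolation [THG17]. The slow drift along a linear direction appears in [AO18], and the reduction to gradient steps is similar in spirit to [KDG26]. Theorem 4 adapts the classical chain argument [Nes04, Sec. 2.1].

Section 2 fixes the setting and gives the upper bounds. Section 3 constructs dual functions with prescribed behavior. Section 4 treats the quasi-Newton method, and Section 5 treats symmetric methods.

## 2 The bounds and the methods that maximize them

### 2.1 Notation, basic properties

Let $\mathscr S_N$ be the space of symmetric matrices of order $N$, with the Frobenius norm $\|\cdot\|$. We write $\|\cdot\|_{\rm op}$ for the operator norm and $e$ for the all-ones vector. The positive and negative semidefinite parts of $A$ are $A_+$ and $A_-$, so that $A=A_++A_-$.

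Up to an additive constant, unconstrained 0-1 quadratic problems are the problems
$$\min\{x^\top Qx:\ x\in\{-1,1\}^N\},\qquad Q\in\mathscr S_N.$$
The bounds of [MR13, Th. 2] are
$$\Theta(\mu,\alpha)=-e^\top\mu-\frac1{2\alpha}\|(Q+\operatorname{Diag}\mu)_-\|^2-\frac\alpha2N^2.\tag{1}$$
The gradient in $\mu$ is $-e-\alpha^{-1}\operatorname{diag}((Q+\operatorname{Diag}\mu)_-)$. It is $1/\alpha$-Lipschitz because projections are nonexpansive. For every $Y\succeq0$,
$$\Theta(\mu,\alpha)\le\langle Q+\operatorname{Diag}\mu,Y\rangle-e^\top\mu+\frac\alpha2(\|Y\|^2-N^2),\tag{2}$$
with equality at $Y=-(Q+\operatorname{Diag}\mu)_-/\alpha$.

Since $\|A_-\|^2\ge\sum_i\min(A_{ii},0)^2$, the function $\Theta(\cdot,\alpha)$ attains its maximum. We set
$$T(\alpha):=\max_\mu\Theta(\mu,\alpha),\qquad \operatorname{gap}(\mu):=T(\alpha)-\Theta(\mu,\alpha).$$

We call $(Q,\alpha)$ *normalized* if $\sum_j|Q_{ij}|\le1$ for all $i$ and $0<\alpha\le1/N$. The objective then lies in $[-N,N]$, and $T(\alpha)$ is within $\alpha N^2/2\le N/2$ of the SDP bound. The diagonal of $Q$ is part of the data. Changing it amounts to changing the starting multipliers.

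To remove $\alpha$ from the constructions, define for $C\in\mathscr S_N$
$$F_C(\nu):=e^\top\nu+\tfrac12\|(C+\operatorname{Diag}\nu)_-\|^2.$$
Then $\nabla F_C(\nu)=e+\operatorname{diag}((C+\operatorname{Diag}\nu)_-)$ and
$$-\Theta(\mu,\alpha)=\alpha F_{Q/\alpha}(\mu/\alpha)+\alpha N^2/2.\tag{3}$$

### 2.2 Two kinds of methods

*Limited memory BFGS.* We use the method with scalar scaling [GL89, LN89], applied to $\Phi=-\Theta(\cdot,\alpha)$. Write $g_k=\nabla\Phi(\mu_k)$, $s_k=\mu_{k+1}-\mu_k$ and $y_k=g_{k+1}-g_k$. The first matrix is $H_0=\gamma_0I$. For $k\ge1$ and memory $m$, the matrix $H_k$ is obtained from $\gamma_kI$, where $\gamma_k=s_{k-1}^\top y_{k-1}/\|y_{k-1}\|^2$, by the updates
$$H\leftarrow\Big(I-\frac{s_jy_j^\top}{s_j^\top y_j}\Big)H\Big(I-\frac{y_js_j^\top}{s_j^\top y_j}\Big)+\frac{s_js_j^\top}{s_j^\top y_j},\qquad j=\max(0,k-m),\dots,k-1.\tag{4}$$

The line search first tries $s_k=-H_kg_k$. It accepts this unit step if
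$$\Phi(\mu_{k+1})\le\Phi(\mu_k)+c_1g_k^\top s_k,\qquad g_{k+1}^\top s_k\ge c_2g_k^\top s_k.\tag{5}$$
We assume $0<c_1\le1/100$ and $4/5\le c_2<1$, which includes the usual values $10^{-4}$ and $0.9$. What the line search does after a rejection will not matter.

*Symmetric methods.* Call two indices $i,j$ *twins at* $\mu$ if $\mu_i=\mu_j$ and
$$\psi(Q+\operatorname{Diag}\mu)_{ii}=\psi(Q+\operatorname{Diag}\mu)_{jj}\qquad\text{for every }\psi:\mathbb R\to\mathbb R.$$
Here $\psi$ acts on a matrix through its eigenvalues.

A *run* $\mu_0,\mu_1,\dots$ lists the points where an eigendecomposition is computed, including line-search trials, followed by the output. It is *symmetric* if $\mu_0$ is a multiple of $e$ and $(\mu_k)_i=(\mu_k)_j$ whenever $i,j$ are twins at all of $\mu_0,\dots,\mu_{k-1}$.

Twins have equal partial derivatives of $\Theta$ for every $\alpha$. A run is therefore symmetric if each point lies in the span of $e$ and the earlier gradients, even if $\alpha$ changes between evaluations. This covers gradient, accelerated gradient and conjugate gradient methods, as well as full and limited memory BFGS with scalar initial matrices. It does not cover Newton's method with exact linear solves.

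### 2.3 What gradient methods guarantee

The standard rates involve the distance to a maximizer. A diagonal rescaling of the primal solution bounds this distance by the initial gap.

**Theorem 1 (Upper bounds)** *Let $(Q,\alpha)$ be normalized, and start from $\mu=0$. After $k\ge1$ gradient evaluations with steplength $\alpha$, the output of gradient ascent has gap at most $4\operatorname{gap}(0)/(\alpha k)$. The output of Nesterov's accelerated method has gap at most $16\operatorname{gap}(0)/(\alpha(k+1)^2)$.*

*Proof* Let $\mu^*$ be a maximizer. For a gradient with Lipschitz constant $1/\alpha$, the errors of the two methods are at most $\|\mu^*\|^2/(2\alpha k)$ and $2\|\mu^*\|^2/(\alpha(k+1)^2)$, respectively [BT09, Th. 3.1 and 4.4]. It suffices to prove $\|\mu^*\|^2\le8\operatorname{gap}(0)$.

Set $H=\operatorname{Diag}\mu^*$, $X=-(Q+H)_-/\alpha$ and $Z=(Q+H)_+$. Then $\operatorname{diag}X=e$, $ZX=0$ and $Q+\alpha X=Z-H$. The diagonal of $(Q+H)X=-\alpha X^2$ gives $|\mu_i^*|\le1+\alpha N\le2$. Hence $\|Z\|_{\rm op}\le3$.

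Apply (2) at $\mu=0$, and its equality case at $\mu^*$. For every $Y\succeq0$, this gives
$$\operatorname{gap}(0)\ge\langle H,Y-X\rangle-\langle Z,Y\rangle-\frac\alpha2\|Y-X\|^2.$$
Take $Y=(I+tH)X(I+tH)$ with $t>0$. We have
$$\langle H,Y-X\rangle\ge(2t-2t^2)\|\mu^*\|^2,\qquad \langle Z,Y\rangle=t^2\langle Z,HXH\rangle\le3t^2\|\mu^*\|^2,$$
$$\|Y-X\|\le(2t+2t^2)\|HX\|\le(2t+2t^2)\sqrt N\,\|\mu^*\|.$$
Thus $\operatorname{gap}(0)\ge(2t-5t^2-2t^2(1+t)^2)\|\mu^*\|^2$. At $t=1/8$, the coefficient exceeds $1/8$. □

## 3 Dual functions with prescribed behavior

Both lower bounds use a construction that makes several matrices share the same multipliers. For $p$ a power of two, let $h_1,\dots,h_p$ be an orthonormal basis of $\mathbb R^p$ with all entries $\pm p^{-1/2}$, obtained from a Hadamard matrix.

**Lemma 1 (Sharing multipliers)** *Let $C_1,\dots,C_p\in\mathscr S_n$ and $C=\sum_jh_jh_j^\top\otimes C_j$. For every $\xi\in\mathbb R^n$ and $\psi:\mathbb R\to\mathbb R$,*
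$$\operatorname{diag}\psi\big(C+\operatorname{Diag}(e\otimes\xi)\big)=e\otimes\frac1p\sum_j\operatorname{diag}\psi(C_j+\operatorname{Diag}\xi).$$
*In particular,*
$$F_C(e\otimes\xi)=\sum_jF_{C_j}(\xi),\qquad\nabla F_C(e\otimes\xi)=e\otimes\frac1p\sum_j\nabla F_{C_j}(\xi).$$

*Proof* The matrices $h_jh_j^\top$ are mutually orthogonal projectors with sum $I$. Therefore
$$\psi\big(C+\operatorname{Diag}(e\otimes\xi)\big)=\sum_jh_jh_j^\top\otimes\psi(C_j+\operatorname{Diag}\xi).$$
Each projector has diagonal $e/p$, which gives the first formula. For the others, take $\psi(t)=\min(t,0)$ and its square. □

We now assign one matrix $C_j$ to each interpolation point, and make it positive definite at all the other points.

**Theorem 2 (Interpolation)** *Let $x_1,\dots,x_P$ be affinely independent points of a Euclidean space $E$. Let $g_k\in E$ and $f_k\in\mathbb R$ satisfy*
$$f_l>f_k+\langle g_k,x_l-x_k\rangle\qquad(k\ne l).\tag{6}$$
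*For every $S>0$ there is an integer $N$ with the following property. For every sufficiently large $R$, there are $C\in\mathscr S_N$, a linear isometry $U:E\to\mathbb R^N$ and a constant $K$ such that*
$$F_C(RUx_k)=RSf_k+K,\qquad\nabla F_C(RUx_k)=SUg_k\qquad(1\le k\le P).$$

*Proof* Let $W$ be the span of the differences $x_l-x_k$. By affine independence, there is a unique $b_0\in W$ for which $f_k+\langle b_0,x_k\rangle$ does not depend on $k$. Condition (6) becomes
$$\langle g_k+b_0,x_l-x_k\rangle<0\qquad(k\ne l).\tag{7}$$
Set $n=\dim E+1$. Choose a power of two $p\ge P$ so large that $\eta=S/\sqrt p$ satisfies $\eta\|b_0\|<1$ and $\eta\|g_k\|<1$ for all $k$. Set $N=pn$.

For large $R$, choose $b\in W$ so that
$$f_k+\langle b,x_k\rangle-\frac{p^2}{2RS}\big(n+\eta^2\langle b,g_k\rangle\big)^2\quad\text{does not depend on }k.\tag{8}$$
These are $P-1$ equations on $W$, and their Jacobian at $1/R=0$ is invertible. The implicit function theorem gives a solution with $b\to b_0$ as $R\to\infty$.

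Since $\eta\|b\|<1$, we can complete $-\eta b$ to a vector of norm $\sqrt n$ in $E\times\mathbb R$ and map that vector to $e$ by an isometry onto $\mathbb R^n$. The restriction $J:E\to\mathbb R^n$ of this isometry satisfies $J^\top e=-\eta b$. Define
$$Ux=\frac{e\otimes Jx}{\sqrt p},\qquad \xi_k=\frac R{\sqrt p}Jx_k,\qquad w_k=p(e-\eta Jg_k).$$
Then $RUx_k=e\otimes\xi_k$. The entries of $w_k$ are positive, and $e^\top w_k=p(n+\eta^2\langle b,g_k\rangle)$.

Let $q_k$ be the entrywise square root of $w_k$, and let $\Pi_k$ be the orthogonal projector onto $q_k^\perp$. For $\Lambda>0$, put
$$C_k=-q_kq_k^\top+\Lambda\Pi_k-\operatorname{Diag}\xi_k\quad(k\le P),\qquad C_k=\Lambda I\quad(P<k\le p).$$
For $k\le P$, we have $(C_k+\operatorname{Diag}\xi_k)_-=-q_kq_k^\top$. For $l\ne k$,
$$q_k^\top(C_k+\operatorname{Diag}\xi_l)q_k=-(e^\top w_k)^2-RS\langle g_k+b,x_l-x_k\rangle.$$
By (7), this is positive for large $R$. Fix such an $R$. A Schur complement with respect to $q_k^\perp$ shows that, for large $\Lambda$, all matrices $C_k+\operatorname{Diag}\xi_l$ with $k\ne l$ are positive definite.

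Let $C$ be as in Lemma 1. At $e\otimes\xi_k$, only the $k$th matrix has a negative part. Hence
$$\nabla F_C(e\otimes\xi_k)=e\otimes(e-w_k/p)=SUg_k,$$
$$F_C(e\otimes\xi_k)=p\,e^\top\xi_k+\tfrac12(e^\top w_k)^2=-RS\langle b,x_k\rangle+\tfrac12(e^\top w_k)^2.$$
By (8), the last expression equals $RSf_k$ plus a constant. □

The theorem prescribes the full gradient in $\mathbb R^N$. A method that moves in the span of these gradients therefore stays in the range of $U$.

## 4 Slow runs of the quasi-Newton method

### 4.1 When is a quasi-Newton step a gradient step?

For $\kappa\in(-1,1)\setminus\{0\}$, consider the following map on pairs (steplength, squared gradient norm):
$$\mathcal M_\kappa(t,r):=\Big(\frac{1+\kappa}{1-\kappa}\,t,\ \frac{2\kappa^2}{1+\kappa}\,r\Big).\tag{9}$$

**Lemma 2 (Gradient steps persist)** *Let $k\ge1$, and suppose that $s_j=-t_jg_j\ne0$ with $t_j>0$ for all indices $j$ in (4). Suppose that $v=g_k-\kappa g_{k-1}$ is orthogonal to all these $g_j$, and that*
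$$(t_k,\|g_k\|^2)=\mathcal M_\kappa(t_{k-1},\|g_{k-1}\|^2).$$
*Then $H_kg_k=t_kg_k$.*

*Proof* Drop the index $k-1$ and write $r=\|g\|^2$. We have $s=-tg$ and $y=v-(1-\kappa)g$, so
$$\|v\|^2=\frac{\kappa^2(1-\kappa)}{1+\kappa}r,\qquad s^\top y=(1-\kappa)tr,\qquad\|y\|^2=\frac{1-\kappa}{1+\kappa}r.$$
Thus $\gamma_k=(1+\kappa)t$.

The vector $v$ is orthogonal to every stored pair before the last one, so those updates preserve the relation $Hv=\gamma_kv$. Since also $s^\top v=0$, the last update gives
$$H_kv=\gamma_k\Big(v-\frac{\|v\|^2}{s^\top y}s\Big)=t\big((1+\kappa)v+\kappa^2g\big).$$
Finally, $g_k=(v-\kappa y)/(1-\kappa)$ and $H_ky=s$. Therefore
$$H_kg_k=\frac{t(1+\kappa)}{1-\kappa}(v+\kappa g)=t_kg_k.\qquad\square$$

### 4.2 A periodic sequence of gradients

We next construct gradients that satisfy Lemma 2 forever and are compatible with convexity. Over each period, the points advance by a fixed translation.

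**Lemma 3 (Periodic data)** *For every $M$, there are a Euclidean space $E$ of some dimension $P$ and $P$-periodic sequences*
$$g_k\in E,\qquad t_k,D_k\in(0,1],\qquad\kappa_k\in(-1,4/5]\setminus\{0\}\qquad(k\in\mathbb Z)$$
*with the following properties. Define $x_k,f_k$ by $x_0=0$, $f_0=0$, $x_{k+1}=x_k-t_kg_k$ and $f_{k+1}=f_k-D_k$.*

*(i) The vector $g_k-\kappa_kg_{k-1}$ is orthogonal to $g_{k-M},\dots,g_{k-1}$, and $(t_k,\|g_k\|^2)=\mathcal M_{\kappa_k}(t_{k-1},\|g_{k-1}\|^2)$.*

*(ii) $D_k\ge t_k\|g_k\|^2/100$.*

*(iii) The vectors $g_0,\dots,g_{P-1}$ form a basis of $E$, and one of them has norm one. With $d=\sum_{k=0}^{P-1}t_kg_k$ and $\Delta=\sum_{k=0}^{P-1}D_k$, we have $\langle g_k,d\rangle=\Delta$ for all $k$.*

*(iv) $f_l>f_k+\langle g_k,x_l-x_k\rangle$ whenever $l\not\equiv k\pmod P$.*

*Proof* A period consists of four copies of a block indexed by $0,\dots,\tau$, where $\tau\ge\max(M,2)$ is large. All limits below are for $\tau\to\infty$.

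*Step 1: the scalars of a block.* Set $\kappa_2=\dots=\kappa_\tau=4/5$. For $1\le j\le\tau$, set
$$t_j=9^{j-\tau},\qquad r_j=(45/32)^{\tau-j},\qquad\delta_j:=t_jr_j=(5/32)^{\tau-j}.$$
Then $(t_j,r_j)=\mathcal M_{\kappa_j}(t_{j-1},r_{j-1})$ for $j\ge2$, and $t_\tau=r_\tau=1$.

To close the cycle, we need $(t_0,r_0)=\mathcal M_{\kappa_0}(1,1)$ and $(t_1,r_1)=\mathcal M_{\kappa_1}(t_0,r_0)$. With $\delta_0:=t_0r_0=2\kappa_0^2/(1-\kappa_0)$, this means
$$\frac{1+\kappa_0}{1-\kappa_0}\cdot\frac{1+\kappa_1}{1-\kappa_1}=9^{1-\tau},\qquad\delta_0\,\frac{2\kappa_1^2}{1-\kappa_1}=(5/32)^{\tau-1}.$$
For $\kappa_1\in[0,1/2]$, the first equation determines $\kappa_0\in(-1,-4/5]$ continuously, and then $32/45\le\delta_0<1$. The left side of the second equation is $0$ at $\kappa_1=0$ and $\delta_0$ at $\kappa_1=1/2$. So a solution with $0<\kappa_1<1/2$ exists. It satisfies $\kappa_1\to0$, $t_0\to0$ and $r_0\to\infty$.

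Put $D_j=\frac9{10}\delta_j$ for $0<j<\tau$, and $D_j=\delta_j/100$ for $j\in\{0,\tau\}$. Once $\kappa_1<1/100$, we have
$$\kappa_{j+1}\delta_j<D_j<\delta_j\qquad(0\le j<\tau).\tag{10}$$
The number $\Delta=4\sum_{j=0}^\tau D_j$ satisfies
$$\tfrac12<\Delta<4\big(\tfrac9{10}\cdot\tfrac5{27}+\tfrac1{50}\big)<\tfrac34.\tag{11}$$

*Step 2: the vectors of a block.* In $V=\mathbb R^{\tau+1}$, take orthogonal vectors $a_0,v_1,\dots,v_\tau$ with $\|a_0\|^2=r_0$ and $\|v_j\|^2=(1-\kappa_j)r_j/2$. Set $a_j=\kappa_ja_{j-1}+v_j$. The $a_j$ form a basis of $V$, and $\|a_j\|^2=r_j$. For $i\le j$,
$$a_i^\top a_j=r_i\prod_{l=i+1}^j\kappa_l=r_j\prod_{l=i+1}^j\frac{1+\kappa_l}{2\kappa_l}\ge r_j.\tag{12}$$

Let $\sigma=\sum_jt_ja_j$, and define $z\in V$ by $z^\top a_j=1$ for all $j$. The norm $\|\sigma\|\le\sum_j\sqrt{t_j\delta_j}$ stays bounded. Since $z^\top v_j=1-\kappa_j$,
$$z^\top\sigma=\sum_jt_j\to\frac98,\qquad\|z\|^2=\frac1{r_0}+\sum_{j=1}^\tau\frac{2(1-\kappa_j)}{r_j}\to\frac25\cdot\frac{45}{13}=\frac{18}{13}.\tag{13}$$

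*Step 3: joining the four blocks.* Define
$$B=\frac{\kappa_0}{r_0}a_\tau a_0^\top,\qquad\omega=\sigma+B\sigma+B^\top\sigma-\Delta z.$$
We have $\|B\|_{\rm op}\le r_0^{-1/2}\to0$. We claim that, for large $\tau$,
$$a_j^\top\omega>0\qquad(0\le j\le\tau).\tag{14}$$

Write $\pi_j=a_j^\top a_\tau$. By (12), we have $\pi_j\ge1$, $\pi_0\ge1/(2\kappa_1)$ and $a_j^\top\sigma\ge\pi_j$. Moreover, $a_j^\top a_0/r_0$ equals $1$ for $j=0$ and is at most $\kappa_1$ otherwise. In both cases it is at most $2\kappa_1\pi_j$. Hence
$$a_j^\top\omega\ge\pi_j\big(1-r_0^{-1/2}\|\sigma\|-2\kappa_1\|\sigma\|\big)-\Delta,$$
and (11) proves (14).

In particular $\omega^\top\sigma>0$, so we may set
$$A=-\frac{\omega\omega^\top}{\omega^\top\sigma}.$$
The vectors $\omega$ are bounded, and $\omega-(\sigma-\Delta z)$ tends to zero in norm. By (11) and (13),
$$\omega^\top\sigma-\|\omega\|^2=\Delta\big(z^\top\sigma-\Delta\|z\|^2\big)+o(1)\ge\frac12\Big(\frac98-\frac{27}{26}\Big)-o(1).$$
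The constant on the right is positive, so $\|A\|_{\rm op}=\|\omega\|^2/(\omega^\top\sigma)$ stays below a constant smaller than one.

Fix $\tau$ so large that (10), (14) and $\|A\|_{\rm op}+2\|B\|_{\rm op}<1$ hold. Then
$$\Gamma=\begin{bmatrix}I&B&A&B^\top\\B^\top&I&B&A\\A&B^\top&I&B\\B&A&B^\top&I\end{bmatrix}\succ0.$$
Let $E=V^4$ with the inner product defined by $\Gamma$, and let $P=4(\tau+1)$. The sequence $g_0,\dots,g_{P-1}$ lists $a_0,\dots,a_\tau$ in the first copy of $V$, then in the second, third and fourth. Repeat the scalars in each block, and extend all sequences periodically.

*Step 4: verification.* We have $Bv_j=0$ for $j\ge1$. So $v_j$, in any copy, is orthogonal to the preceding copy of $V$, and also to the earlier gradients of its own block. At the start of a block, $Ba_0=\kappa_0a_\tau$ shows that $g_k-\kappa_0g_{k-1}$ is orthogonal to the preceding copy. Together with Step 1, this gives (i).

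Property (ii) holds by the choice of $D_j$. Property (iii) follows from $r_\tau=1$ and $(I+B+A+B^\top)\sigma=\Delta z$.

For (iv), write $\mathcal E(l)=f_l-f_k-\langle g_k,x_l-x_k\rangle$. By (iii), $\mathcal E$ is $P$-periodic. It suffices to consider $l$ in the block of $k$ or in one of the three preceding blocks. If $l>k$, then (12) and (10) give
$$\mathcal E(l)=\sum_{i=k}^{l-1}\big(t_i\langle g_k,g_i\rangle-D_i\big)\ge\sum_{i=k}^{l-1}(\delta_i-D_i)>0.$$
If $l<k$, then
$$\mathcal E(l)=\sum_{i=l}^{k-1}\big(D_i-t_i\langle g_k,g_i\rangle\big).$$
For $i$ in the block of $k$, we have $t_i\langle g_k,g_i\rangle\le\kappa_{i+1}\delta_i<D_i$. For $i$ in another block, $\langle g_k,g_i\rangle<0$, by $\kappa_0<0$, (12) and (14). So every term is positive. □

### 4.3 How slow can the maximization be?

We realize the translation $d$ on the multipliers of an arbitrary strictly convex objective. The periodic part is realized on additional variables whose coefficients are $O(\alpha)$.

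**Theorem 3 (Order $1/\alpha$ for every memory)** *Let $M\ge1$, and let $Q_0$ be positive definite. There is an integer $N_1$ such that, for every sufficiently large $\gamma$, there are $C\in\mathscr S_{N_1}$ and $c>0$ with the following property.*

*For any $\alpha>0$, take $Q=Q_0\oplus\alpha C$. Run the method (4)–(5) from $\mu_0=0$, with $\gamma_0=\gamma\alpha$ and any memory $1\le m\le M$. Then*
$$\operatorname{gap}(\mu_k)\ge\tfrac34\operatorname{gap}(0)\qquad\text{for all }k\le c/\alpha.$$
*The steps leading to these iterates are all accepted unit steps, parallel to the current gradient. For $Q_0=[1]$ and all small $\alpha$, the pair $(Q,\alpha)$ is normalized.*

*Proof* Let $n_0$ be the order of $Q_0$ and $\lambda>0$ its smallest eigenvalue. Take the data of Lemma 3, and set $u=d/\|d\|$ and $\beta=\Delta/\|d\|$. By (iii), $\langle g_k,u\rangle=\beta\in(0,1]$ for all $k$. Write
$$x_k=\bar x_k+\zeta_ku,\qquad g_k=\bar g_k+\beta u,\qquad f_k=\bar f_k+\beta\zeta_k,$$
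with $\bar x_k,\bar g_k\in u^\perp$. For $k\ge0$, we have $-\beta k\le\zeta_k\le0$.

The sequences $\bar x_k,\bar g_k,\bar f_k$ are $P$-periodic. By (iv), one period of them satisfies (6). The points $\bar x_0,\dots,\bar x_{P-1}$ are affinely independent because $g_0,\dots,g_{P-2},d$ are linearly independent.

Apply Theorem 2 in $u^\perp$ with $S=\sqrt{n_0}/\beta$ and $R=\gamma S/t_0$. It gives $N_1$, $C$ and $U$. Extend $U$ to an isometry $\hat U:E\to\mathbb R^{n_0}\times\mathbb R^{N_1}$ by
$$\hat U(\bar x+\zeta u)=(\zeta e/\sqrt{n_0},\ U\bar x).$$
Put $\mu_k=\alpha R\hat Ux_k$ and $c=\lambda n_0/(4RS)$.

Let $0\le k\le c/\alpha$. The first $n_0$ entries of $\mu_k$ are at least $-\alpha Rk/S\ge-\lambda\beta^2/4$. So the first block of $Q+\operatorname{Diag}\mu_k$ is positive definite, and it contributes only the linear term to $\Phi$. Formula (3) and Theorem 2 now give
$$\Phi(\mu_k)=\Phi(0)+\alpha RSf_k,\qquad\nabla\Phi(\mu_k)=S\hat Ug_k,$$
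$$\mu_{k+1}-\mu_k=-\frac{\alpha R}{S}\,t_k\nabla\Phi(\mu_k).$$

The first of these steps is the trial step of the method, since $\alpha Rt_0/S=\gamma_0$. By Lemma 3(i), Lemma 2 and induction, each later step is also the trial step. Lemma 3(ii) gives the first condition in (5). The second follows from $\langle g_{k+1},g_k\rangle=\kappa_{k+1}\|g_k\|^2$ and $\kappa_{k+1}\le4/5\le c_2$. Thus the points $\mu_k$ with $k\le c/\alpha$ are the iterates of the method.

Since $D_j\le1$, the bound has improved at these points by at most
$$\alpha RSk\le\lambda n_0/4.$$
Replacing $\mu=0$ by $(-\lambda e,0)$ improves it by $\lambda n_0$, so $\operatorname{gap}(0)\ge\lambda n_0$. This proves the inequality. The last assertion holds because $C$ does not depend on $\alpha$. □

On these normalized instances, the accelerated method halves the gap within $6/\sqrt\alpha$ evaluations, by Theorem 1.

## 5 How far can the maximization be accelerated?

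### 5.1 A lower bound for symmetric methods

A function of a sparse matrix is usually dense, so one eigendecomposition can carry information across a whole graph. Lemma 1 lets us prevent this.

Let $n=2\ell+1\ge3$, and let $J_2$ be the $2\times2$ all-ones matrix. Using $\ell$ copies of $J_2$ in each sum, define
$$C_1=J_2\oplus\dots\oplus J_2\oplus[1],\qquad C_2=[1]\oplus J_2\oplus\dots\oplus J_2,$$
$$Q=\tfrac13\big(h_1h_1^\top\otimes C_1+h_2h_2^\top\otimes C_2\big),\qquad N=2n.\tag{15}$$
This is a signed ladder, similar to the flat-band ladder of [Cre99]. It is positive semidefinite. Each row has diagonal entry $1/3$ and at most four other nonzero entries, equal to $\pm1/6$. So its absolute row sums are at most one.

**Theorem 4 (Order $\alpha^{-1/2}$ is necessary)** *For every symmetric run on (15), every $k<\ell$ and every $\alpha>0$:*

*(i) $\Theta(\mu_k,\alpha)\le\Theta(0,\alpha)+4n\alpha$, whereas $T(\alpha)>\Theta(0,\alpha)+1/(3n)$;*

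*(ii) $N\lambda_{\min}(Q+\operatorname{Diag}\mu_k)-e^\top\mu_k\le0$, whereas the SDP bound exceeds $1/(3n)$.*

*Consequently, for every $0<\alpha\le1/216$, there is a normalized pair $(Q,\alpha)$ on which a symmetric run can reach $\operatorname{gap}(\mu_k)\le\frac12\operatorname{gap}(0)$ only if $k\ge\frac1{10}\alpha^{-1/2}-\frac32$.*

*Proof* We first show by induction that $\mu_k=e\otimes\xi^k$, with $\xi^k$ constant on $\{k+1,\dots,n-k\}$. This holds for $k=0$.

By Lemma 1, the two copies of each index $i$ are twins at any point $e\otimes\xi$. If $1<i<n$ and $\xi_{i-1}=\xi_i=\xi_{i+1}=a$, their diagonal entry in $\psi(Q+\operatorname{Diag}\mu)$ is $(\psi(a)+\psi(a+2/3))/2$. Hence all copies of the indices $k+2,\dots,n-k-1$ are twins at $\mu_0,\dots,\mu_k$. Symmetry completes the induction.

For $k<\ell$, the vector $\xi=\xi^k$ is therefore constant on $\{\ell,\ell+1,\ell+2\}$. Choose an odd $i$ with $\xi_i=\xi_{i+1}$.

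Let $u_1,\dots,u_n$ be the canonical basis of $\mathbb R^n$. To the edge $\{j,j+1\}$ of the path on $\{1,\dots,n\}$, associate
$$q_j=h\otimes(u_j-u_{j+1})/\sqrt2,$$
where $h=h_1$ for odd $j$ and $h=h_2$ for even $j$. These vectors are orthonormal and lie in the kernel of $Q$. Thus
$$q_j^\top(Q+\operatorname{Diag}\mu_k)q_j=(\xi_j+\xi_{j+1})/2.$$

Since $i$ is odd, the path with vertex $i$ removed has a perfect matching $\mathcal P$. Set
$$Y=2q_iq_i^\top+4\sum_{\{j,j+1\}\in\mathcal P}q_jq_j^\top\succeq0.$$
Then $\operatorname{trace}Y=N$ and $\|Y\|^2=8n-4$. Because $\xi_i=\xi_{i+1}$, we also have
$$\langle Q+\operatorname{Diag}\mu_k,Y\rangle=2\sum_j\xi_j=e^\top\mu_k.$$
This proves the first inequality of (ii). Together with (2) and $\Theta(0,\alpha)=-\alpha N^2/2$, it proves the first inequality of (i).

For the other two inequalities, put $\theta=\sqrt{\ell/(\ell+1)}$. Take $\mu=e\otimes\xi$, where $1+3\xi_j=\theta$ for odd $j$ and $1+3\xi_j=1/\theta$ for even $j$. Every block of $C_1/3+\operatorname{Diag}\xi$ and $C_2/3+\operatorname{Diag}\xi$ is positive semidefinite. So $Q+\operatorname{Diag}\mu\succeq0$, and
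$$-e^\top\mu=\tfrac23\big(n-\sqrt{n^2-1}\big)>\frac1{3n}.$$
Formula (1) completes (i), and weak SDP duality completes (ii).

Finally, let $n$ be the largest odd integer at most $(24\alpha)^{-1/2}$. Then $n\ge3$, $\alpha\le1/N$ and $4n\alpha\le1/(6n)$. By (i), the gap is not halved for $k<\ell$. Moreover,
$$\ell>\tfrac12\big((24\alpha)^{-1/2}-3\big)\ge\tfrac1{10}\alpha^{-1/2}-\tfrac32.\qquad\square$$

**Remark 1 (Replacing the sphere)** Consider a bound $\chi(Q+\operatorname{Diag}\mu)-e^\top\mu$ that is valid for all $Q$ and $\mu$, where $\chi$ depends only on the eigenvalues. Any matrix is orthogonally similar to one that has $e$ as an eigenvector for its smallest eigenvalue. Validity therefore forces $\chi\le N\lambda_{\min}$.

By Theorem 4(ii), a symmetric method using any such bound needs $\Omega(\varepsilon^{-1/2})$ eigendecompositions, in the worst case, to come within $\varepsilon N$ of the SDP bound. This applies in particular to eigenvalue bounds obtained through entropic regularization, as in [Lin23]. □

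### 5.2 Conclusions, perspectives

For normalized unconstrained problems, the best dimension-free cost of halving the initial gap by a symmetric method has order $\alpha^{-1/2}$. Limited memory BFGS in the form (4)–(5) does not attain this order for any fixed memory, even in a dimension that depends only on the memory. The structure of $\Theta$ thus gives it no better worst-case order than gradient ascent.

The examples of Theorem 3 do not describe typical behavior. Their starting point and first steplength belong to the construction, their size grows at least exponentially with the memory, and we do not claim that the trajectory is stable under rounding. One step per block has $\kappa$ close to $-1$ and would be rejected by a strong Wolfe test with $c_2=0.9$.

We leave open whether the order $1/\alpha$ also holds on $\Theta$ with a strong Wolfe test or with diagonal scaling, and whether full BFGS attains the order $\alpha^{-1/2}$.
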